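# The Price of Localized Measurements in Matrix Completion under General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a matrix with $N$ bounded entries, structured by a norm whose descent cone has Gaussian width at most $w$. About $w^2$ Gaussian measurements recover it. Gunasekar, Banerjee and Ghosh asked how many more measurements are needed when they are single entries, and stated that a logarithmic factor suffices for every norm. We show that this statement is false, and we determine the answer for polynomial-time algorithms. From $n$ entries, norm minimization has mean squared error $O\big(w^2N/(n^2\log(eN/n))\big)$. Assuming indistinguishability obfuscation and injective pseudorandom generators, no polynomial-time algorithm improves this worst-case rate by more than a constant factor, even when it is given a program that computes the norm. For $N^{\gamma}\le w\le N^{1/2-\gamma}$, efficient completion therefore takes $\Theta(w\sqrt{N/\log N})$ entries, although $O(w^2)$ suffice statistically. We also show that a semidefinite description of the norm removes the factor $\sqrt N$: for every such norm, a new polynomial-time estimator needs only $O(w^4N^\delta)$ entries, for any fixed $\delta>0$.

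## 1 Introduction

Structured estimation from Gaussian measurements has a unified theory. For any norm, minimizing the norm subject to the data succeeds once the number of measurements exceeds the squared Gaussian width of the descent cone [2]. In matrix completion each measurement reveals only one entry. For the nuclear norm this localization costs at most a logarithmic factor [16].

Gunasekar, Banerjee and Ghosh [6] asked what localization costs for an arbitrary norm. Their main theorems state that the logarithmic factor is always enough. We show that these theorems do not hold in that generality (Section 3.2). This reopens the question, and leaves the possibility that a better estimator would achieve the Gaussian sample complexity.

The answer depends on computation and on how the norm is presented. The table gives the number of noiseless observations needed for a small constant error, when $N^\gamma\le w\le N^{1/2-\gamma}$.

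| Observations | Norm | Time | Sample complexity |
|---|---|---|---|
| Gaussian | efficiently computable | polynomial | $O(w^2)$ [2] |
| entries | arbitrary | unlimited | $O(w^2)$ |
| entries | efficiently computable | polynomial | $\Theta(w\sqrt{N/\log N})$ |
| entries | polynomial-size semidefinite program | polynomial | $O(w^4N^\delta)$ |

The contributions are as follows.

- Theorems 1a–1b determine the worst-case error of polynomial-time completion under general norms, up to universal constants. The lower bound uses a cryptographic assumption and applies to all polynomial-time algorithms.
- Theorem 2 is unconditional. It gives a nearly dimension-free sample complexity for every norm with a small semidefinite description.
- Two intermediate results may be useful elsewhere. Theorem 4 bounds every semidefinite-representable norm by a spectral norm plus a small Euclidean term. Theorem 8 hides the center of a Hamming ball in $\{\pm1\}^s$ of radius $s/2-s^{1/2+\gamma}$, even from an observer who knows many of its coordinates.

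**Notation and Preliminaries**

We identify $\mathbb R^{d_1\times d_2}$ with $\mathbb R^N$, where $N=d_1d_2\ge2$. The Euclidean (Frobenius), spectral and maximum norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\infty$, and $\mathbb B$ is the Euclidean unit ball. The dual of a norm $\mathcal R$ is $\mathcal R^*$. For a set $I$ of entries, $x_I$ agrees with $x$ on $I$ and vanishes elsewhere, and $\langle x,y\rangle_I=\langle x_I,y_I\rangle$. The entrywise product is $x\circ y$. The letters $c,C$ denote positive constants, which are universal unless subscripted by a parameter.

**Definition 1 (Gaussian width).** For bounded $S\subset\mathbb R^N$, put $h_S(y)=\sup_{x\in S}\langle x,y\rangle$ and $w_G(S)=\mathbb E\,h_S(G)$, where $G$ is standard Gaussian.

**Definition 2 (Indistinguishability).** We write $X\approx Y$ if every polynomial-size circuit distinguishes $X$ from $Y$ with advantage smaller than every inverse polynomial.

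## 2 Structured Matrix Completion

**Sampling and noise.** Each entry belongs to $\Omega$ independently with probability $p=n/N$, where $1\le n\le N$. For $i\in\Omega$ we observe $y_i=\Theta^*_i+\xi\eta_i$, and we set $y_i=0$ otherwise. The $\eta_i$ are independent and centered, with unit variance and sub-Gaussian norm at most a fixed constant. The error of an estimate is
$$\operatorname{err}(\widehat\Theta)=N^{-1}\|\widehat\Theta-\Theta^*\|_F^2 .$$

**Structure.** Let $\mathcal T_{\mathcal R}=\operatorname{cone}\{\Delta:\mathcal R(\Theta^*+\Delta)\le\mathcal R(\Theta^*)\}$, and let $\mathcal E_{\mathcal R}$ be its intersection with the unit sphere. For $w\ge1$, we call $(\mathcal R,\Theta^*)$ an *instance of width $w$* if
$$\|\Theta^*\|_\infty\le1\quad\text{and}\quad w_G(\mathcal E_{\mathcal R})\le w .$$
The first condition is the spikiness bound of [6] after rescaling. The negative part of $h_{\mathcal E_{\mathcal R}}(G)$ is at most $|\langle x_0,G\rangle|$ for any $x_0\in\mathcal E_{\mathcal R}$. Hence
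$$w_G(\mathcal T_{\mathcal R}\cap\mathbb B)\le w+1\le 2w. \tag{1}$$

### 2.1 Descriptions of a Norm

A *program for $\mathcal R$* takes a rational $y$ and returns $\mathcal R^*(y)$, together with a point of the unit ball attaining it. We require its size and running time to be polynomial. For unit balls whose inner and outer radii have polynomial bit length, the ellipsoid method then evaluates and minimizes $\mathcal R$ in polynomial time [5].

A *semidefinite description of size $m$* of a convex body $K$ consists of an affine space $\mathcal L$ of symmetric $m\times m$ matrices and a linear map $\mathcal A$ such that
$$K=\mathcal A(\mathcal X),\qquad \mathcal X=\{X\in\mathcal L:X\succeq0\}.$$
We require $\mathcal X$ to be bounded and to contain a positive definite matrix. Examples include the unit balls of the nuclear norm, the max-norm, the spectral $k$-support norm, and their sums and infimal convolutions.

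In the upper bounds we treat polynomial-size convex programs and eigendecompositions as exactly solvable, and do not track numerical precision.

### 2.2 Estimators

**Constrained norm minimizer.** As in [6],
$$\widehat\Theta_{\rm cn}\in\operatorname{argmin}\big\{\mathcal R(\Theta):\ \|\Theta\|_\infty\le1,\ \|\Theta_\Omega-y\|_F\le5\xi\sqrt n\big\}. \tag{2}$$

**Lifted spectral selector.** Given symmetric matrices $U'_1,\dots,U'_N$ and a radius $r$,
$$\widehat\Theta_{\rm ls}\in\operatorname{argmin}\Big\{\Big\|\sum_i(\Theta_i-y_i/p)\,U_i'\Big\|_{\rm op}:\ \|\Theta\|_\infty\le1,\ \mathcal R(\Theta)\le r\Big\}. \tag{3}$$
The matrices $U_i'$ are computed from the semidefinite description before any data are seen (Section 5.3).

## 3 Main Results

Define
$$\psi(n,w)=\min\Big\{1,\ \frac{w^2N}{n^2\log(eN/n)}\Big\}.$$

**Theorem 1a (Upper bound).** For every instance of width $w$, with probability at least $0.9$,
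$$\operatorname{err}(\widehat\Theta_{\rm cn})\le C\big(\xi^2+\psi(n,w)\big).$$

**Assumption 1.** The following two objects exist.

1. An *indistinguishability obfuscator* $\mathcal O$. This is a randomized polynomial-time map that sends each Boolean circuit to a circuit computing the same function, with $\mathcal O(\mathsf C)\approx\mathcal O(\mathsf C')$ whenever $\mathsf C,\mathsf C'$ have equal size and compute the same function.
2. An *injective pseudorandom generator*. This is a polynomial-time injection $\mathsf G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ whose value at a uniform point is indistinguishable from a uniform string.

Obfuscators have been constructed from well-studied hardness assumptions [10].

**Theorem 1b (Matching lower bound).** Suppose Assumption 1 holds, and fix $\gamma>0$. Let $N\to\infty$ with $w\ge N^\gamma$, $n\le N/128$ and $\xi=0$. There is a distribution on instances of width $w$, each supplied with a program for its norm, such that every polynomial-time algorithm given the program and $(\Omega,y)$ has
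$$\operatorname{err}(\widehat\Theta)\ge c\,\psi(n,w)$$
with probability $1-o(1)$.

**Theorem 2 (Semidefinite-representable norms).** Fix $\delta\in(0,1)$. Suppose we are given a semidefinite description of size $m$ of the unit ball of $\mathcal R$, and a number $r\in[\mathcal R(\Theta^*),2\mathcal R(\Theta^*)]$. Put $M=m+2N$. In time $M^{O(1/\delta)}$ one can compute matrices $U_i'$ and the estimator (3) such that, on every instance of width $w$, with probability at least $0.9$,
$$\operatorname{err}(\widehat\Theta_{\rm ls})\le C_\delta\,(1+\xi)\,M^\delta\Big(\frac{w^4}{n}\Big)^{1/4}.$$

For comparison, a standard net argument gives the statistical rate.

**Proposition 3 (Unlimited computation).** If $\xi=0$, there is an estimator depending on $\mathcal R$, $w$ and $n$ whose error on every instance of width $w$ is at most $Cw^2/n$, with probability at least $0.9$.

**Remarks:**

1. When $\psi<1$, it exceeds $w^2/n$ by the factor $1/(p\log(e/p))$. This factor is the worst-case price of localization for efficient algorithms. It depends only on the fraction of entries observed.
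2. Take $d\times d$ matrices and $w^2\asymp d$, the width associated with rank one. Gaussian measurements need $O(d)$ observations, and so does inefficient completion. Efficient completion under a general norm needs $\Theta(d^{3/2}/\sqrt{\log d})$.
3. The hard norms in Theorem 1b are polyhedral and have small linear programming descriptions. Their programs conceal these descriptions. For $w=N^\gamma$ with $\gamma<1/6$, Theorems 1b and 2 thus separate two presentations of the same norm by a polynomial factor in sample complexity.
4. Theorem 2 improves on Theorem 1a only in the range $\gamma<1/6$. We do not know whether its exponent $4$ can be lowered to $2$.

### 3.1 Spectral Domination

Theorem 2 rests on the following geometric result. Write $U(x)=\sum_ix_iU_i$.

**Theorem 4.** Let $K=-K\subset\mathbb R^N$ be a convex body with a semidefinite description of size $M\ge N$. Fix $\delta\in(0,1)$ and let $g\ge1$. In time $M^{O(1/\delta)}$ one can compute symmetric matrices $U_1,\dots,U_N$ with $\sum_iU_i^2\preceq I$ such that
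$$h_K(x)\le C_\delta M^\delta\,w_G(K)\Big(g\,\|U(x)\|_{\rm op}+\frac{\|x\|_F}{g}\Big)\qquad\text{for all }x .$$

The condition $\sum_iU_i^2\preceq I$ is a matrix variance bound. After truncation, it controls entry sampling as well as it controls Gaussian noise.

### 3.2 A Counterexample to the Logarithmic Bound

Let $J$ be a set of $s\ge\log N$ entries, let $1\le k\le s/16$ be an integer, and let $\theta\in\{\pm1\}^J$, extended by zero. Write $\|y\|_{(k)}$ for the sum of the $k$ largest absolute entries of $y$. Define a norm $\mathcal R_\theta$ through its dual:
$$\mathcal R_\theta^*(y)=\max\big\{|\langle\theta,y\rangle|,\ 2\|y_J\|_{(k)},\ 2\|y\|_\infty\big\}. \tag{4}$$

**Proposition 5.** Let $N$ be large, $s=N$, $k=\lceil N^{3/4}\rceil$, $\Theta^*=\theta$ and $\xi=0$. Then
$$cN^{1/4}\le w_G(\mathcal E_{\mathcal R_\theta})\le CN^{1/4}\sqrt{\log N},$$
and $\operatorname{err}(\widehat\Theta_{\rm cn})\ge1/4$ for every $\Omega$ with $|\Omega|\le k$.

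Here the spikiness ratio is one and $k\gg w_G^2(\mathcal E_{\mathcal R_\theta})\log N$. Theorems 1a and 1b of [6], whose estimators coincide at zero noise and zero tolerance, would give error $o(1)$ with probability $1-o(1)$. The vector $\theta_\Omega-\theta$ also violates the restricted strong convexity stated in Theorem 5 of [6]. The gap lies in the proof of Theorem 2 of [6], which applies a chaining theorem for compact groups to a general compact set.

## 4 Discussion and Related Work

**Sample complexity.** Fu, Xu, Zhang and Tao [4] and Zhao [22] construct designs for which Gaussian width does not control restricted eigenvalues. The isotropic example in [4] is geometrically close to Proposition 5: it is a narrow cone that meets the kernel of every small sample. Those results concern specially built designs and the failure of norm minimization. Theorem 1b concerns uniform entry sampling and all efficient estimators. Proposition 3 shows that no information-theoretic argument could prove it.

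**Computational hardness.** The closest work is the computational wiretap coding of Ishai, Jain, Lou, Sahai and Zhandry [9]. They use obfuscation to hide the center of a Hamming ball from an observer behind an erasure channel, at constant noise rates. Lemma 11 abstracts their argument, which builds on code-offset sketches [3]. We need the correlation to be as small as $s^{-1/2+\gamma}$. We know no efficiently list-decodable binary code reaching this regime for every $\gamma>0$. Lemma 12 avoids the need for one by first discarding, undetectably, the inputs whose correlation is unevenly spread.

**Semidefinite descriptions.** Approximating positive semidefinite functions by low-degree squares goes back to Lee, Raghavendra and Steurer [14]. Kothari and Lin [11] and Pelleriti and Pokutta [18] obtain much stronger approximations on the Boolean cube by adding noise, and use them for extension complexity lower bounds. Lemma 13 is a Gaussian version of their decomposition, which we use to build an estimator. The weights in Section 5.4 are modeled on Pisier's operator Hilbert space [19], and the spectral truncation follows Minsker [15]. A similar squaring of sample complexity occurs in the reduction from learning to refutation of Kothari and Livni [12].

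**Future directions.** The main open question is whether $w^2M^{o(1)}$ entries suffice for efficient completion under every semidefinite description. It would also be useful to base Theorem 1b on assumptions weaker than obfuscation.

## 5 Proofs

Theorem 8, Lemma 9 and Proposition 3 are proved in the appendices.

### 5.1 Proof of Theorem 1a

The following comparison replaces Theorem 2 of [6]. The $\epsilon_i$ are independent uniform signs.

**Lemma 6.** For bounded $S\subset\mathbb R^N$,
$$\mathbb E\sup_{x\in S}\sum_{i\in\Omega}\epsilon_ix_i\le \frac{C\,w_G(S)}{\sqrt{\log(e/p)}} .$$

*Proof.* Choose $t$ with $\mathbb P(|G_1|>t)=p$, and realize $\Omega=\{i:|G_i|>t\}$ and $\epsilon_i=\operatorname{sign}G_i$. Then $\mathbb E[G\mid\epsilon_\Omega]=c_p\,\epsilon_\Omega$, where $c_p\ge\max\{t,\sqrt{2/\pi}\}\ge c\sqrt{\log(e/p)}$. Apply Jensen's inequality to $h_S$. ∎

Let $S=\{\Delta\in\mathcal T_{\mathcal R}:\|\Delta\|_\infty\le2,\ \|\Delta\|_F\le\rho\sqrt N\}$. The map $x\mapsto x^2$ is $4$-Lipschitz on $[-2,2]$. Symmetrization and contraction [13], Lemma 6 and (1) therefore give
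$$\mathbb E\sup_{\Delta\in S}\big(p\|\Delta\|_F^2-\|\Delta_\Omega\|_F^2\big)\le 8\,\mathbb E\sup_{\Delta\in S}\sum_{i\in\Omega}\epsilon_i\Delta_i\le \frac{Cw\rho\sqrt N}{\sqrt{\log(e/p)}} .$$
Take $\rho^2=C'w^2N/(n^2\log(e/p))$, with $C'$ so large that the right side is at most $n\rho^2/40$. The supremum is nonnegative, so it is at most $n\rho^2/2$ with probability at least $0.95$. By rescaling, on this event every $\Delta\in\mathcal T_{\mathcal R}$ with $\|\Delta\|_\infty\le2$ satisfies
$$N^{-1}\|\Delta\|_F^2\le\max\{\rho^2,\ 2\|\Delta_\Omega\|_F^2/n\}. \tag{5}$$

By Markov's inequality, $\Theta^*$ is feasible in (2) with probability at least $0.96$. In that case $\Delta=\widehat\Theta_{\rm cn}-\Theta^*$ lies in $\mathcal T_{\mathcal R}$ and has $\|\Delta_\Omega\|_F\le10\xi\sqrt n$. The theorem follows from (5) and the trivial bound $\operatorname{err}\le4$. ∎

### 5.2 Proof of Theorem 1b and Proposition 5

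Let $\mathsf C_\theta$ be the circuit that, on input $u\in\{\pm1\}^J$, returns $\theta$ if $\langle\theta,u\rangle>k$ and returns $\bot$ otherwise. Let $\mathsf C_\bot$ always return $\bot$.

**Lemma 7.** The norm defined by (4) has the following properties.

(a) $\mathcal R_\theta(\theta)=1$, and at $\Theta^*=\theta$ we have $w_G(\mathcal E_{\mathcal R_\theta})\le C_1\big(1+k\sqrt{\log(es/k)/s}\big)$.

(b) Any circuit computing the same function as $\mathsf C_\theta$ yields a program for $\mathcal R_\theta$.

*Proof.* (a) The unit ball is $\operatorname{conv}(\{\pm\theta\}\cup K_0)$. Here $K_0$ is twice the convex hull of the vectors $\pm e_i$ and the $k$-sparse sign vectors supported in $J$. Points of $K_0$ have length at most $2\sqrt k\le\sqrt s/2$. Thus $\theta$ is a longest point of the ball, and $\mathcal R_\theta(\theta)=1$.

Every element of the descent cone has the form $\alpha x-(\alpha+\beta)\theta$, with $x\in K_0$ and $\alpha,\beta\ge0$. Its length is at least $(\alpha+\beta)\sqrt s/2$. Hence
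$$w_G(\mathcal E_{\mathcal R_\theta})\le\frac2{\sqrt s}\big(w_G(K_0)+\sqrt s\big).$$
The Gaussian maximal inequality gives $w_G(K_0)\le Ck\sqrt{\log(es/k)}+C\sqrt{\log N}$, which proves (a).

(b) Given $y$, let $u^t_i=\operatorname{sign}(y_i)\mathbf 1\{|y_i|>t\}$ for $i\in J$. Then
$$y_J=\int_0^\infty u^t\,dt,\qquad \|y_J\|_{(k)}=\int_0^\infty\min\{k,\|u^t\|_1\}\,dt .$$
Suppose $|\langle\theta,y\rangle|>\|y_J\|_{(k)}$. Since $|\langle\theta,u^t\rangle|\le\|u^t\|_1$, some $t$ has $|\langle\theta,u^t\rangle|>k$. The vector $u^t$ is the average of the two sign vectors obtained by filling its zeros with all $+1$ or with all $-1$. So the circuit accepts one of these two vectors or one of their negatives.

The program tries these at most $4s$ inputs. If one returns $\theta$, it evaluates (4) directly. Otherwise the first term of (4) can be omitted. In both cases it can also return a maximizing point. ∎

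*Proof of Proposition 5.* The upper bound on the width is Lemma 7(a). For the lower bound, $\mathcal T_{\mathcal R_\theta}\cap\mathbb B$ contains $(2x-\theta)/(2\sqrt N)$ for all sign vectors $x$ on $k$ fixed entries. Its width is therefore at least $ck/\sqrt N$, and (1) applies.

If $|\Omega|\le k$, then $\theta_\Omega\in\frac12K_0$, and $\theta_\Omega$ is feasible in (2). So $\mathcal R_\theta(\widehat\Theta_{\rm cn})\le1/2$. This forces $\|\widehat\Theta_{\rm cn}\|_F\le\sqrt N/2$, whereas $\|\theta\|_F=\sqrt N$. ∎

**Theorem 8 (Hiding the center).** Suppose Assumption 1 holds, and fix $\gamma>0$. Let $k\ge s^{1/2+\gamma}$, let $A\subset[s]$ have at most $k/2$ elements, and let $\theta$ be uniform in $\{\pm1\}^s$. After padding the circuits to a size $s^{O_\gamma(1)}$ that does not depend on $A$,
$$\big(\theta_A,\mathcal O(\mathsf C_\theta)\big)\approx\big(\theta_A,\mathcal O(\mathsf C_\bot)\big).$$

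*Proof of Theorem 1b.* We may assume $w\le\sqrt N$, because $\psi(n,\sqrt N)=1$. The function $\phi(q)=q^2\log(e/q)$ increases on $(0,1]$, and $\psi=\min\{1,w^2/(N\phi(p))\}$. For a small constant $c_1$, define $q_0$ by $N\phi(q_0)=c_1w^2$, and set
$$q=\max\{4p,q_0\}\le\tfrac1{32},\qquad s=\lfloor c_1w^2/\phi(q)\rfloor\le N,\qquad k=\lceil qs\rceil .$$
Since $\phi(4p)\le16\phi(p)$, we have $s\ge c\,\psi N$. For large $N$ we also have
$$s\ge cN^{2\gamma},\qquad 4ps\le k\le 2qs\le s/16,\qquad k/\sqrt s\ge cw/\sqrt{\log N}\ge s^{\gamma/2}.$$

Fix a set $J$ of $s$ entries and draw $\theta$ uniformly. The instance is $(\mathcal R_\theta,\theta)$, and its program is built from $\mathcal O(\mathsf C_\theta)$ by Lemma 7(b). By Lemma 7(a) its width is at most $C_1(1+2\sqrt{c_1}\,w)\le w$.

By Chernoff's bound, $|\Omega\cap J|\le k/2$ with probability $1-o(1)$. Fix such an $\Omega$. Consider the test that runs the completion algorithm, within its time bound, and then evaluates the obfuscated circuit at $u=\operatorname{sign}(\widehat\Theta_J)$, breaking ties arbitrarily.

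If $\|\widehat\Theta-\theta\|_F^2<s/4$, then $u$ differs from $\theta$ in fewer than $s/4$ places. So $\langle\theta,u\rangle>s/2>k$, and the circuit does not return $\bot$. For $\mathcal O(\mathsf C_\bot)$ this outcome is impossible. By Theorem 8, applied with $\gamma/2$, it has probability $o(1)$. Hence $\operatorname{err}\ge s/(4N)\ge c\,\psi$ with probability $1-o(1)$. ∎

### 5.3 Proof of Theorem 2

The case $r=0$ is trivial. Otherwise, the error $\Delta=\widehat\Theta_{\rm ls}-\Theta^*$ lies in
$$K=\{x:\mathcal R(x)\le2r,\ \|x\|_\infty\le2\}.$$
Adding $2N$ diagonal slack variables gives a semidefinite description of $K$ of size $M$. For strict feasibility, move slightly from a preimage of $0$ toward a positive definite point. Since $K/4-\Theta^*\subset\mathcal T_{\mathcal R}\cap2\sqrt N\,\mathbb B$, (1) gives $w_G(K)\le16w\sqrt N$.

Apply Theorem 4 with $\delta/2$ and $g=n^{1/4}$. Obtain $U_i'$ from $U_i$ by setting to zero the eigenvalues of absolute value above $\sqrt p$. Then $\pm(U_i-U'_i)\preceq U_i^2/\sqrt p$, so
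$$\|U(\Delta)-U'(\Delta)\|_{\rm op}\le2/\sqrt p. \tag{6}$$

For independent centered symmetric matrices $Z_i$ of order $\ell\ge2$, the matrix Rosenthal inequality [20] states that
$$\mathbb E\Big\|\sum_i Z_i\Big\|_{\rm op}\le C\sqrt{\log\ell}\,\Big\|\sum_i\mathbb EZ_i^2\Big\|_{\rm op}^{1/2}+C\log\ell\,\Big(\mathbb E\max_i\|Z_i\|_{\rm op}^2\Big)^{1/2}.$$
Take $Z_i=(y_i/p-\Theta_i^*)U'_i$. Then $\sum_i\mathbb EZ_i^2\preceq(1+\xi^2)I/p$ and $\|Z_i\|_{\rm op}\le(1+\xi|\eta_i|)/\sqrt p$. By optimality in (3), $\|U'(\Delta)\|_{\rm op}\le2\|\sum_i Z_i\|_{\rm op}$. Together with (6) and Markov's inequality, this shows that with probability at least $0.9$,
$$\|U(\Delta)\|_{\rm op}\le C_\delta(1+\xi)(\log M)^2\sqrt{N/n}.$$
Finally, $\Delta\in K$ and $\|\Delta\|_F\le2\sqrt N$, so
$$\|\Delta\|_F^2\le h_K(\Delta)\le C_\delta M^{\delta/2}(\log M)^2(1+\xi)\,wN\,n^{-1/4}.\qquad∎$$

### 5.4 Proof of Theorem 4

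For a polynomial $Q$ with values in a Euclidean space, let $|Q|^2$ be the sum of the squared norms of its coefficients.

**Lemma 9 (Polynomial certificate).** In the setting of Theorem 4, let $D=\lceil2/\delta\rceil$. In time $M^{O(D)}$ one can compute a number $\beta\le C_\delta M^\delta\sqrt{\log M}\,w_G(K)$ and a polynomial $Q:\mathbb R^N\to\mathbb R^{M^2}$, of degree at most $2D$ and with $|Q|\le1$, such that
$$h_K(x)\le\beta\big(1+\|Q(x)\|_F\big)\qquad\text{for all }x .$$

We write $Q$ in terms of the powers of one matrix that is linear in $x$, and then split that matrix into a spectral part and a Euclidean part.

**Step 1: linearization.** Let $\mathcal H_j=(\mathbb R^N)^{\otimes j}\otimes\mathbb R^{M^2}$ and $\mathcal H=\bigoplus_{j\le 2D}\mathcal H_j$. Let $I_j$ be the projection onto $\mathcal H_j$. Define operators $a_i$ by $a_i(e_l\otimes v)=\mathbf 1\{i=l\}\,v$ and $a_i\mathcal H_0=0$, so that $\sum_i a_i^\top a_i\preceq I$.

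Place each coefficient of $Q$ at one ordering of its monomial. This gives vectors $Q_j\in\mathcal H_j$ with
$$\sum_j\|Q_j\|_F^2\le1,\qquad Q(x)=\sum_ja(x)^jQ_j,\qquad\text{where } a(x)=\sum_ix_ia_i .$$

The map $\Phi(Z)=\sum_ia_iZa_i^\top$ preserves the semidefinite order and does not increase the trace of a positive semidefinite matrix. It satisfies $\Phi^{2D+1}=0$, $\Phi(I_0)=0$, and $\Phi(I_j)=NI_{j-1}$ for $j\ge1$. Define
$$\varrho=\sum_jN^{-j}I_j+\sum_{l=0}^{2D}\Phi^l\Big(\sum_jQ_jQ_j^\top\Big).$$
Then
$$\Phi(\varrho)\preceq\varrho,\qquad Q_jQ_j^\top\preceq\varrho,\qquad N^{-2D}I\preceq\varrho\preceq(2D+2)I .$$
Put $T_i=\varrho^{-1/4}a_i\varrho^{1/4}$. We have $a(x)^jQ_j=\varrho^{1/4}\,T(x)^j\,\varrho^{1/4}(\varrho^{-1/2}Q_j)$ and $\|\varrho^{-1/2}Q_j\|_F\le1$. Therefore
$$\|T(x)\|_{\rm op}\le1\quad\Longrightarrow\quad\|Q(x)\|_F\le(2D+2)^{3/2}. \tag{7}$$

**Step 2: splitting.** Let $\Pi_u$ be the spectral projection of $\varrho$ onto $[2^u,2^{u+1})$. Only $L=O(D\log N)$ of these projections are nonzero. Put $T_i^{uv}=\Pi_uT_i\Pi_v$.

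From $\varrho^{-1/2}\Pi_u\preceq2^{-u/2}I$ and $\sum_i a_i^\top a_i\preceq I$ we get
$$\sum_i(T_i^{uv})^\top T_i^{uv}\preceq2^{(v+1-u)/2}I .$$
From $\varrho^{1/2}\Pi_v\preceq2^{-v/2}\varrho$ and $\Phi(\varrho)\preceq\varrho$ we get
$$\sum_iT_i^{uv}(T_i^{uv})^\top\preceq2^{(u+1-v)/2}I .$$
Write $g_{uv}=2^{|u-v|/4}$. Both sums are at most $2g_{uv}^2I$, and one of them is at most $2g_{uv}^{-2}I$.

If $g_{uv}>g$, the smaller bound and Cauchy–Schwarz give $\|T^{uv}(x)\|_{\rm op}\le2\|x\|_F/g$. We collect the remaining blocks in
$$U_i=\frac1{2g}\bigoplus_{g_{uv}\le g}\begin{pmatrix}0&T_i^{uv}\\ (T_i^{uv})^\top&0\end{pmatrix},$$
which satisfies $\sum_i U_i^2\preceq I$.

Let $\nu(x)=g\|U(x)\|_{\rm op}+\|x\|_F/g$. Every block of the $L\times L$ block matrix $T(x)$ has norm at most $2\nu(x)$, so $\|T(x)\|_{\rm op}\le2L\nu(x)$. When $\nu(x)=1/(2L)$, Lemma 9 and (7) give $h_K(x)\le C_\delta\beta$. By homogeneity, $h_K\le C_\delta\beta L\,\nu$ everywhere. Replacing $\delta$ by $\delta/2$ absorbs the logarithms. ∎

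## Appendix A. Proof of Theorem 8

We may assume that $\gamma\le1/2$ and that $s$ is large. In this appendix "polynomial" means $s^{O_\gamma(1)}$. All circuits are padded to one common polynomial size, so circuits computing the same function may be exchanged freely under $\mathcal O$. Assumption 1 concerns nonuniform distinguishers, so the codes below only need to exist.

Let $b$ be a power of two with $s^{\gamma/8}\le b<2s^{\gamma/8}$, and set
$$h=\lceil8/\gamma\rceil,\qquad a=\lceil s^{\gamma/(8h)}\rceil,\qquad \tau=\sqrt s\log s,\qquad k_j=2b\tau(2a)^{h-j}\quad(0\le j\le h).$$
Then $b^h\ge s$, $a\le b$, and $k_0=O_\gamma(s^{1/2+\gamma/4}\log s)$. In particular,
$$k/(2b)-k_0\ge\tau. \tag{8}$$

### A.1 A Code for Evenly Spread Correlation

**Lemma 10.** There is $\lambda=s^{\Omega_\gamma(1)}$ with the following property. Let $I\subset[s]$ be partitioned into $b$ blocks $B$, some possibly empty. Then there are multiplicative groups $H_B\subset\{\pm1\}^B$ of polynomial size, an encoder $\operatorname{Enc}:\{0,1\}^\lambda\to\prod_BH_B$, and a decoder. Both maps have polynomial-size circuits. On input $v\in\{\pm1\}^I$, the decoder returns a list containing every $\alpha$ such that
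$$|\langle v,\operatorname{Enc}(\alpha)\rangle_B|\ge\tau\quad\text{for at least $a$ blocks $B$.}$$

*Proof.* Let $r=\lfloor a^{1/3}\rfloor$, and choose a constant integer $t$ with $r^t>b(s+1)$. Put $\ell=t\log_2b$, and identify $\mathbb F_b^t$ with $\mathbb F_2^\ell$.

*Inner codes.* We use the potential argument of [7]. Generators $g_1,\dots,g_\ell\in\{\pm1\}^B$ define a homomorphism $c_B:\mathbb F_2^\ell\to\{\pm1\}^B$. Let $L_i(v)$ count the $z$ supported on the first $i$ coordinates with $|\langle v,c_B(z)\rangle|\ge\tau$. Let $\Psi_i=\mathbb E\,2^{L_i(v)}$, where $v$ is uniform in $\{\pm1\}^B$.

Hoeffding's inequality gives $\Psi_0\le1+2e^{-(\log s)^2/2}$. Since $L_{i+1}(v)=L_i(v)+L_i(v\circ g_{i+1})$, the average of $\Psi_{i+1}$ over a uniform $g_{i+1}$ equals $\Psi_i^2$. So the generators can be chosen with $\Psi_\ell\le\Psi_0^{2^\ell}\le2$. Then $L_\ell(v)\le s+1$ for every $v$. Let $H_B$ be the image of $c_B$.

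*Outer code.* We use the Parvaresh–Vardy code [17, 8]. Index the blocks by $x\in\mathbb F_b$, and fix an irreducible $E\in\mathbb F_b[X]$ of degree $r$. A message is a polynomial $f$ of degree less than $r$, so $\lambda=r\log_2b$. Put $f_i=f^{r^i}\bmod E$. The block $B$ with index $x$ carries $c_B(f_0(x),\dots,f_{t-1}(x))$.

*Decoding.* In each block, list by enumeration the symbols whose inner codeword has absolute correlation at least $\tau$ with $v$. This gives at most $b(s+1)<r^t$ points of $\mathbb F_b^t$ in total. Find a nonzero polynomial $P(Y_0,\dots,Y_{t-1})$, with individual degrees less than $r$, that vanishes on all of them.

If $f$ satisfies the hypothesis, then $P(f_0,\dots,f_{t-1})$ has at least $a$ roots and degree less than $tr^2\le a$. So it is zero. Therefore $f$ is a root, in the field $\mathbb F_b[X]/(E)$, of the nonzero polynomial $P(Y,Y^r,\dots,Y^{r^{t-1}})$. In characteristic two, all its roots can be found in deterministic polynomial time [21]. ∎

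### A.2 Changing a Circuit Undetectably

**Lemma 11.** Let $\mathsf C_\alpha(u)$ be computable from $(\alpha,u)$ by a polynomial-size circuit. Let $\mathsf C'$ and $\mathsf L$ be polynomial-size circuits that do not depend on $\alpha$. Suppose that $\alpha$ belongs to the list $\mathsf L(u)$ whenever $\mathsf C_\alpha(u)\ne\mathsf C'(u)$. Then $\mathcal O(\mathsf C_\alpha)\approx\mathcal O(\mathsf C')$ for uniform $\alpha\in\{0,1\}^\lambda$.

*Proof.* Let $\mathsf D_\sigma(u)$ search $\mathsf L(u)$ for an $\alpha'$ with $\mathsf G(\alpha')=\sigma$. It returns $\mathsf C_{\alpha'}(u)$ if it finds one, and $\mathsf C'(u)$ otherwise. By injectivity, $\mathsf D_{\mathsf G(\alpha)}$ computes $\mathsf C_\alpha$. By pseudorandomness, we may replace $\mathsf G(\alpha)$ by a uniform $\sigma$. Except with probability $2^{-\lambda}$, this $\sigma$ has no preimage, and then $\mathsf D_\sigma$ computes $\mathsf C'$. ∎

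The next lemma shows that a circuit can be made to reject all inputs correlated with a hidden random direction.

**Lemma 12.** For each $I\subset[s]$ there is a predicate $P_\chi(v)$ on $\chi,v\in\{\pm1\}^I$, computed by a polynomial-size circuit, with two properties.

(a) $P_\chi(v)$ holds whenever $|\langle\chi,v\rangle|>k_0$.

(b) Fix $\theta$ and a polynomial-size circuit $\mathsf C$. Let $\mathsf C^\chi(u)=\bot$ if $P_\chi((u\circ\theta)_I)$ holds, and $\mathsf C^\chi(u)=\mathsf C(u)$ otherwise. Then $\mathcal O(\mathsf C^\chi)\approx\mathcal O(\mathsf C)$ for uniform $\chi$.

*Proof.* Partition $I$ recursively into a $b$-ary tree of depth $h$ whose leaves have at most one element. For each internal node $B$, apply Lemma 10 to its partition into children. This gives an encoder $\operatorname{Enc}_B$ and a group $H_{B'}$ for each child $B'$. Define groups by
$$\Gamma_I=\{\mathbf 1\},\qquad \Gamma_{B'}=(\Gamma_B|_{B'})\circ H_{B'} .$$
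They have polynomial size because $h$ is constant.

Say that a node $B$ of depth $j$ *fires* if
$$\max_{g\in\Gamma_B}|\langle v,\chi\circ g\rangle_B|>k_j .$$
Let $P_\chi(v)$ state that some node fires. The root gives (a). Leaves never fire, since $k_h>1$.

For (b), we delete the tests of the internal nodes one at a time, in order of increasing depth. Consider the deletion of a node $B$ of depth $j$. Write $\chi=\chi'\circ\operatorname{Enc}_B(\alpha)$, where $\chi'$ and $\alpha$ are independent and uniform and the codeword is extended by ones. Condition on $\chi'$.

Each other remaining node is either disjoint from $B$ or a descendant of $B$. The group of a descendant contains the restriction of $\operatorname{Enc}_B(\alpha)$. So none of the other remaining tests depends on $\alpha$.

The deletion changes the output only if $B$ fires and none of its children does. Let $g\in\Gamma_B$ witness the firing. Every child $B'$ then satisfies $|\langle v,\chi\circ g\rangle_{B'}|\le k_{j+1}$. If fewer than $a$ children reached $\tau$, we would have
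$$|\langle v,\chi\circ g\rangle_B|\le ak_{j+1}+b\tau\le k_j,$$
which is a contradiction. Hence decoding $v\circ\chi'\circ g$ on $B$, for all $g\in\Gamma_B$, produces a list containing $\alpha$. By Lemma 11 the deletion is undetectable. There are polynomially many deletions, and they end at $\mathsf C$. ∎

### A.3 Remaining Steps

Let $S=[s]\setminus A$. Split $S$ into two cells according to a uniform sign vector. Split each cell again with fresh signs, and continue for $\log_2b$ levels.

Start from $\mathsf C_\theta$. Whenever a cell $B$ is split by $\chi$, add the rejection rule of Lemma 12 with $I=B$. Given $\theta$ and the earlier splits, $\chi$ is uniform, so each of these $b-1$ changes is undetectable. Call the resulting circuit $\widetilde{\mathsf C}_\theta$.

Suppose $\widetilde{\mathsf C}_\theta(u)\ne\bot$, and write $\sigma(B)=\langle u,\theta\rangle_B$. Then $\sigma(S)>k-|A|\ge k/2$. No rejection rule applies, so the two parts $B^\pm$ of each split cell satisfy
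$$\sigma(B^\pm)=\tfrac12\big(\sigma(B)\pm\langle\chi,u\circ\theta\rangle_B\big)\ge\tfrac12\big(\sigma(B)-k_0\big).$$
By induction and (8), each of the $b$ final cells has $\sigma(B)\ge k/(2b)-k_0\ge\tau$.

The splits are independent of $\theta$. Condition on them and on $\theta_A$, and apply Lemma 10 to the final partition. Write $\theta_S=\theta'\circ\operatorname{Enc}(\alpha)$ with $\theta'$ and $\alpha$ independent and uniform, and condition on $\theta'$. Whenever $\widetilde{\mathsf C}_\theta(u)\neq\bot$, decoding $u_S\circ\theta'$ gives a list containing $\alpha$. Lemma 11 with $\mathsf C'=\mathsf C_\bot$ completes the proof. ∎

## Appendix B. Proof of Lemma 9

Expectations of functions on $\mathbb R^N$ are taken under the standard Gaussian measure. Let
$$P_tf(x)=\mathbb Ef\big(e^{-t}x+\sqrt{1-e^{-2t}}\,G\big)$$
be the Ornstein–Uhlenbeck semigroup.

### B.1 Smooth Square Roots

**Lemma 13.** Let $S$ take values in the positive semidefinite $M\times M$ matrices, with $\mathbb E(\operatorname{tr}S)^2\le\kappa^2$. Let $0<\zeta\le1/M$. Then there is a finite decomposition
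$$P_1S=\sum_jP_{t_j}(F_jF_j^\top)+S',\qquad F_j=P_\tau B_j,$$
with $t_j\ge0$, $c/\log^2(1/\zeta)\le\tau\le1$, and
$$\sum_j\mathbb E\|B_j\|_F^2\le2\kappa,\qquad 0\preceq S'\preceq P_1S,\qquad\mathbb E\operatorname{tr}S'\le\kappa\zeta .$$

*Proof.* Scale so that $\kappa=1$. Put $q=\lceil6\log(1/\zeta)\rceil$, $q'=\lceil\log_2(1/\zeta)\rceil$ and $\tau=1/(qq')$. Let $H(A)=\mathbb E\operatorname{tr}(A\log A)$.

Suppose $0\preceq A\preceq P_tS$ and $\mu=\mathbb E\operatorname{tr}A>\zeta$. For all $u\ge0$ we have $\mathbb E\operatorname{tr}P_uA=\mu$ and $\mathbb E\operatorname{tr}[(P_uA)^2]\le1$. Jensen's inequality therefore gives
$$\mu\log(\mu/M)\le H(P_uA)\le\mu\log(1/\mu).$$
This interval has length at most $3\mu\log(1/\zeta)$. So for some $0\le i<q$, the function $A_i=P_{i\tau}A$ satisfies $H(A_i)-H(P_\tau A_i)\le\mu/2$.

For positive semidefinite $X,Z$ with $\operatorname{ran}X\subset\operatorname{ran}Z$,
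$$\operatorname{tr}(X\log X-X\log Z-X+Z)\ge\|X^{1/2}-Z^{1/2}\|_F^2 .$$
This follows from the scalar case by expanding both sides in the two eigenbases. Let $Y,Y'$ be standard Gaussian vectors with correlation $e^{-\tau}$. Apply the inequality to $X=A_i(Y)$ and $Z=P_\tau A_i(Y')=\mathbb E[X\mid Y']$. The left side has expectation $H(A_i)-H(P_\tau A_i)$.

Put $B=A_i^{1/2}$ and $F=P_\tau B$. Conditional expectation is the best $L^2$ predictor, so $\mathbb E\|B(Y)-F(Y')\|_F^2\le\mu/2$. The matrix $A'=P_\tau A_i-FF^\top$ is the conditional covariance of $B(Y)$ given $Y'$. Thus
$$P_{(i+1)\tau}A=FF^\top+A',\qquad 0\preceq A'\preceq P_{t+(i+1)\tau}S,\qquad \mathbb E\operatorname{tr}A'\le\mu/2,$$
and $\mathbb E\|B\|_F^2=\mu$.

Start with $A=S$ and repeat this step on $A'$. After at most $q'$ steps the expected trace is at most $\zeta$, and the total time used is at most $1$. Apply the semigroup for the remaining time. ∎

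### B.2 The Certificate

**Normalization.** Let $X_0$ maximize $\log\det$ on $\mathcal X$. Optimality gives $\operatorname{tr}(X_0^{-1}X)=M$ for all $X\in\mathcal L$. After a congruence we may therefore assume that $I/M\in\mathcal X$ and that $\operatorname{tr}X=1$ on $\mathcal L$.

**The program.** Minimize $\beta$ over symmetric matrix polynomials $\Sigma,E$ of degree at most $2D$, subject to three constraints: $\Sigma$ is a sum of terms $V(x)V(x)^\top$ with $V$ polynomial, $|E|\le\beta$, and
$$\operatorname{tr}(X\Sigma(x))=\beta-\langle x,\mathcal AX\rangle+\operatorname{tr}(XE(x))\qquad\text{for all }X\in\mathcal L,\ x\in\mathbb R^N. \tag{9}$$
This is a semidefinite program of size $M^{O(D)}$.

For $X\in\mathcal X$, the left side of (9) is nonnegative and $\|X\|_F\le1$. So every feasible point gives $h_K(x)\le\beta+\|E(x)\|_F$, and we take $Q=E/\beta$. It remains to exhibit a feasible point with small $\beta$. By scaling, assume $w_G(K)=1$.

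**Dual solutions.** Put $\zeta=M^{-3(D+2)}$. Since $K$ is symmetric, $K\subset2\mathbb B$, so $h_K$ is $2$-Lipschitz. Gaussian concentration gives $\mathbb Eh_K^2\le5$ and $\mathbb E(h_K-W)_+^2\le\zeta^2$, for $W=C\sqrt{\log(1/\zeta)}$.

By strict feasibility and semidefinite duality, for each $y$ there is $S_0(y)\succeq0$ with
$$\operatorname{tr}(XS_0(y))=h_K(y)-\langle y,\mathcal AX\rangle\qquad\text{for all }X\in\mathcal L.$$
Choose the solution of least Frobenius norm, which is measurable in $y$. Taking $X=I/M$ gives $\operatorname{tr}S_0\le2Mh_K$.

Apply Lemma 13 to $S=S_0+(W-h_K)_+I$, with $\kappa=CMW$. Put $Z=P_1(h_K-W)_+\,I-S'$. For $X\in\mathcal L$ we obtain
$$\operatorname{tr}\Big(X\sum_jP_{t_j}(F_jF_j^\top)(y)\Big)=W-e^{-1}\langle y,\mathcal AX\rangle+\operatorname{tr}(XZ(y)). \tag{10}$$
Interpolating between the $L^1$ and $L^2$ bounds on $\operatorname{tr}S'$ gives $(\mathbb E\|Z\|_F^{3/2})^{2/3}\le2\kappa\zeta^{1/3}$.

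**Taylor expansion.** Write $\bar f(x)=\mathbb Ef(x+G)$. This transform fixes affine functions and satisfies $\overline{P_tf}(x)=\bar f(e^{-t}x)$. The Taylor coefficients of $\bar f$ are $\mathbb E[f\,\mathrm{He}_\alpha]/\alpha!$, where the $\mathrm{He}_\alpha$ are the Hermite polynomials. There are at most $M^{2D}$ coefficients of degree at most $D$. Hölder's inequality therefore bounds the degree-$D$ Taylor polynomial of $\bar Z$:
$$|\bar Z_{\le D}|\le C_\delta M^D\kappa\zeta^{1/3}\le C_\delta .$$

The transform of $\sum_jP_{t_j}(F_jF_j^\top)$ is $\mathbb E\,V(x)V(x)^\top$, where $V(x)$ is the block row of the matrices $F_j(e^{-t_j}x+G)$. Let $B_j^{(l)}$ be the Hermite component of $B_j$ of degree $l$. Since $\binom li\le(2\tau)^{-i}e^{2\tau l}$,
$$\sum_{|\alpha|=i}\frac{\mathbb E\|\partial^\alpha F_j\|_F^2}{\alpha!}=\sum_l\binom li e^{-2\tau l}\,\mathbb E\|B_j^{(l)}\|_F^2\le\tau^{-i}\,\mathbb E\|B_j\|_F^2 .$$
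Hence $V(x)=\sum_\alpha V_\alpha x^\alpha$ converges in $L^2$, with
$$\sum_{|\alpha|=i}\alpha!\,\mathbb E\|V_\alpha\|_F^2\le2\kappa\tau^{-i}.$$

Let $\Sigma_0=\mathbb E\,V_{\le D}V_{\le D}^\top$. This is a matrix sum of squares of degree at most $2D$, and it agrees with $\mathbb E\,VV^\top$ through degree $D$. Let $E_0$ be its part of degree greater than $D$. A monomial of degree at most $2D$ has at most $4^D$ factorizations into two monomials, so $|E_0|\le C_\delta\kappa\tau^{-D}$. Transforming (10) and comparing coefficients through degree $D$ gives
$$\operatorname{tr}(X\Sigma_0(x))=W-e^{-1}\langle x,\mathcal AX\rangle+\operatorname{tr}\big(X(\bar Z_{\le D}(x)+E_0(x))\big).$$

**Rescaling.** Replace $x$ by $M^{-\delta}x$. The coefficients of $E_0$ shrink by a factor of at least $M^{\delta D}\ge M^2$, while $\kappa\tau^{-D}\le C_\delta M(\log M)^{2D+1}$. So the whole error polynomial now has norm at most $C_\delta$.

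Multiply the identity by $eM^\delta$. If necessary, add a positive multiple of $I$ to the sum of squares, which raises the constant term because $\operatorname{tr}X=1$. This gives (9) with $\beta\le C_\delta M^\delta\sqrt{\log M}$. ∎

## Appendix C. Proof of Proposition 3

We use the local entropy method [1]. Let $\mathcal N$ be a maximal $\rho\sqrt N$-separated set of matrices $\Theta$ for which $(\mathcal R,\Theta)$ is an instance of width $w$. Return an element of $\mathcal N$ that minimizes the loss $\|\Theta_\Omega-y\|_F^2$.

Let $\mathcal N_j$ consist of the points of $\mathcal N$ within distance $2^j\rho\sqrt N$ of $\Theta^*$. Let $\Theta_0\in\mathcal N_j$ have the largest value of $\mathcal R$. Then $\mathcal N_j-\Theta_0$ lies in the descent cone at $\Theta_0$ and in $2^{j+1}\rho\sqrt N\,\mathbb B$. Sudakov's inequality [13] and (1) give
$$\log|\mathcal N_j|\le C4^jw^2 .$$

By maximality and Markov's inequality, the point of $\mathcal N$ nearest to $\Theta^*$ has loss at most $20n\rho^2$ with probability at least $0.95$.

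For $j\ge4$, the loss of a point of $\mathcal N_j\setminus\mathcal N_{j-1}$ is a sum of independent variables in $[0,4]$, with mean $\mu\ge4^{j-1}n\rho^2\ge 64n\rho^2$. By Chernoff's bound it falls below $\mu/2$ with probability at most $e^{-\mu/32}$. Take $\rho^2=C'w^2/n$ with $C'$ large. A union bound over all $j\ge4$ then has total probability at most $0.05$.

So with probability at least $0.9$ the estimator lies in $\mathcal N_3$, and its error is at most $64\rho^2$. ∎
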